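# On the Complexity of Generative SPARQL: A Short Proof for Exact Component-Wise Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Thapa and Staab extended SPARQL with an operator, `GenOp`, that obtains bindings from a language model. Their complexity theorem assumes deterministic bounded generation and exact finite candidate sets, and it treats the model as an oracle. It states that evaluation is in PTIME in data complexity and PSPACE-complete in combined complexity, for acyclic, stratified and non-stratified patterns alike. We give a short proof under the same hypotheses. As in their proof, the value of a pattern is composed from the answers of its strongly connected components. One deterministic evaluator yields both upper bounds, and a direct reduction yields the lower bound. An appendix shows that composing by components matters: if the output of the whole pattern is instead fed back to its generators, evaluation is EXPTIME-hard.

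## 1 Introduction

A SPARQL pattern denotes a set of solution mappings over an RDF graph. Testing membership in this set takes polynomial time for a fixed pattern and is PSPACE-complete in general (Pérez, Arenas, and Gutierrez 2009).

Generative SPARQL (Thapa and Staab 2026, henceforth TS) lets a pattern bind variables to answers of a language model. These answers may enter further prompts, even cyclically. The main complexity result of TS (Section 7) is that the classical bounds survive, provided that generation is deterministic and bounded and that a finite candidate test captures exactly the answers of each group of mutually dependent generators.

The textbook evaluator for first-order queries proves both upper bounds at once by looping over the values in the database. The following example shows what prevents its direct use here.

**Example 1.** Let the graph contain a single book, and consider

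```
?x0 a :Book .
GenOp("Give two keywords for ?x0" AS ?x1, M) .
GenOp("Give two keywords for ?x1" AS ?x2, M) .
...
```

With $k$ generators, the last variable may take $2^k$ values. Storing all values in advance therefore violates the space bound. Looping over all strings of admissible length violates the time bound for fixed patterns.

We let each loop range over *the answers of the subquery it reads*. To advance the loop, we rerun that subquery and keep only its least answer above the current one. The evaluator thus stores no intermediate relation and never considers a generated value that the oracle has not proposed. Its time and space bounds both follow from the depth of its recursion.

**Contributions.** Under the hypotheses and oracle cost model of TS, and for the component-wise value used in their complexity proof, (i) we derive both upper bounds from this one evaluator, and (ii) we prove hardness directly for each of the three classes of patterns. No lemma of TS is used. The only external result needed for (i) and (ii) is the PSPACE-hardness of quantified Boolean formulas. (iii) TS also describe a fixpoint that feeds the output of the whole pattern back to every generator. Our upper bounds apply to it on instances where it agrees with the component-wise value. Appendix A shows that the space bound cannot extend to it in general unless PSPACE = EXPTIME.

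## 2 Related Work

The closest work is the original proof (TS, Appendix E), which has seven lemmas and four intermediate theorems. For data complexity, it materializes intermediate relations and derives a cardinality bound and a time recurrence for every constructor. For combined complexity, it treats the constructors again with a nondeterministic membership procedure, using NPSPACE = PSPACE and closure under complement. Hardness is inherited from ordinary SPARQL. We know of no other proof. The later system of Wu et al. (2026) implements a non-recursive `GenOp` and does not study its complexity.

Our ingredients are classical. Bounding time and space through the recursion depth of one evaluator is the usual treatment of first-order queries, and our lower bound adapts the usual reduction for them (Vardi 1982; Abiteboul, Hull, and Vianu 1995). Recomputation is a standard way to save space; Koch (2005) applies it to a query algebra that constructs new values. Sorting by repeatedly selecting the next smallest element is the most elementary method in the multi-pass model of Munro and Paterson (1980). Our contribution is to combine these ideas so that no domain of generated values is needed.

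## 3 Syntax and Semantics

We recall the definitions of TS. A *mapping* is a finite partial function from variables to RDF terms and generated terms, each tagged with its origin. For each variable, a similarity relation partitions its possible values into classes with chosen representatives.

Mappings $\alpha,\beta$ are *compatible*, written $\alpha\sim\beta$, if their values lie in the same class on every shared variable. Their union $\alpha\uplus\beta$ takes the representative on shared variables and keeps all other bindings. A filter $F$ is built from equalities and boundness tests using $\wedge$ and $\neg$, and has a truth value $F^\alpha\in\{\top,\bot,\varepsilon\}$. On variables that no generated term can bind, compatibility and filter equality are ordinary equality.

A *pattern* is a syntax tree with two kinds of leaves.

- A *basic graph pattern* (BGP) is a finite set of triple patterns. Its value on an RDF graph $G$ consists of the assignments to its variables that send all its triples into $G$.
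- A *generator* $\mathtt{GenOp}(\pi(X),Y,M)$ fills the prompt $\pi$ with the values of its input variables $X$. It binds its output variables $Y$ to parsed answers of the model $M$.

An inner node whose operands have values $A_1$ and, if binary, $A_2$ has the following value.

| Operator | Value |
|---|---|
| $\mathtt{Filter}_F$ | $\{\alpha\in A_1 : F^\alpha=\top\}$ |
| $\mathtt{Proj}_L$ | $\{\alpha\vert_L : \alpha\in A_1\}$ |
| $\mathtt{Union}$ | $A_1\cup A_2$ |
| $\mathtt{Join}$ | $\{\alpha\uplus\beta : \alpha\in A_1,\ \beta\in A_2,\ \alpha\sim\beta\}$ |
| $\mathtt{Diff}_F$ | $\{\alpha\in A_1 : \forall\beta\in A_2\ (\alpha\not\sim\beta\text{ or }F^{\alpha\uplus\beta}=\bot)\}$ |
| $\mathtt{Minus}$ | $\{\alpha\in A_1 : \forall\beta\in A_2\ (\alpha\not\sim\beta\text{ or }\operatorname{dom}\alpha\cap\operatorname{dom}\beta=\varnothing)\}$ |
| $\mathtt{Opt}_F$ | the union of the $\mathtt{Join}$ and $\mathtt{Diff}_F$ values |

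*Table 1: The algebra.*

## 4 Fragments and Component Semantics

### 4.1 Dependency Graph

The *dependency graph* of a pattern $P$ has an edge $g\to g'$ when an output of generator $g$ is an input of generator $g'$. The edge is *negative* if such a variable also occurs, outside $g'$, in a negative position, for instance under `Minus`. The pattern is *acyclic* if this graph has no cycle, and *stratified* if no cycle contains a negative edge.

A *component* $C$ is a strongly connected component of this graph. Let $Y_C$ be the set of its outputs and $X_C$ the set of its inputs outside $Y_C$. An *outer binding* for $C$ is a mapping $\eta$ with $X_C\subseteq\operatorname{dom}\eta$.

Write $\mathrm{Ans}_C(\eta)$ for the declarative answers of $C$ under $\eta$, projected to $Y_C$. They are taken under least-fixpoint, stratified or well-founded semantics, as applicable; in the last case they are the true answers. Given a set $S$ of mappings, called its *supply*, the component contributes (TS, Appendix E)

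$$\{\eta\uplus\rho \;:\; \eta\in S,\ X_C\subseteq\operatorname{dom}\eta,\ \rho\in\mathrm{Ans}_C(\eta),\ \eta\sim\rho\}.\tag{1}$$

### 4.2 The Value of a Pattern

The supply of a component is produced upstream of it. In different places, TS take it from the surrounding pattern (Section 3), the left operand of a join (Section 5), the previous stage of a topological evaluation (Appendix B), and the empty pattern (Appendix E). We state a definition that covers all four choices. It uses two *constant* leaves, one with no answers and one whose only answer is the empty mapping.

**Definition 1** (Component-wise value). Replace the generators of $P$ by leaves labelled with their components. It does not matter whether a component keeps one leaf or one per generator.

A *supply rule* assigns a pattern $W'$ to each component leaf of a pattern $W$, in time polynomial in $|P|$. The pattern $W'$ is made of constants and of operators and leaves of $W$. It has no more syntax nodes than $W$, and it has fewer component leaves.

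The value of that leaf is (1), with the value of $W'$ as its supply. Together with Section 3, this determines the value $[\![P]\!]_G$ of the root of $P$.

From now on, a *node* is a position in $P$ or in a pattern obtained from $P$ by repeated use of the supply rule. The *arguments* of an operator node are its children, and the argument of a component leaf is the root of its $W'$.

Put $m=|P|$. A chain of successive arguments meets at most $m+1$ patterns, because each change of pattern loses a component leaf. It meets at most $m$ nodes in each. Hence

$$\text{every chain of arguments has at most } m(m+1)\text{ nodes.}\tag{2}$$

In particular, the recursion in Definition 1 is well founded.

## 5 Executable Evaluation

### 5.1 Decision Problem and Hypotheses

The *membership problem* asks, given $P$, $G$ and a mapping $\mu$, whether $\mu\in[\![P]\!]_G$. Let $n=|P|+|G|+|\mu|$. Data complexity fixes $P$, and combined complexity does not.

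For a component $C$ and an outer binding $\eta$, TS collect a set $D[v]$ of at most $B$ generated values for each $v\in Y_C$, where $B$ is a constant. This is done in rounds, with one call to a proposal oracle per generator in each round. Collection ends at the latest when a round adds nothing, so there are at most $B|Y_C|+1$ rounds. A candidate mapping $\theta$ then undergoes the *self-support test* $\mathrm{SS}_C(\theta)$. For each generator of $C$, this test asks a validation oracle whether the outputs in $\theta$ answer the prompt filled in from $\theta$.

**Assumption 1** (Bounded generation, coverage and exactness; TS, Appendix E). The oracles are deterministic, and all terms, prompts and validation inputs that occur have length polynomial in $n$. For every component $C$ and every outer binding $\eta$ supplied to it,

$$\mathrm{Ans}_C(\eta)=\Big\{(\eta\uplus\nu)\vert_{Y_C} \;:\; \nu\in\prod_{v\in Y_C}D[v],\ \eta\sim\nu,\ \mathrm{SS}_C(\eta\uplus\nu)\Big\}.\tag{3}$$

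We also keep the cost model of TS. An oracle call has unit cost. An operation on individual mappings, such as $\sim$, $\uplus$, a filter test or the instantiation of a prompt, takes polynomial time. Consequently, building the sets $D[v]$ and testing one candidate take time polynomial in $n$. Every mapping that occurs has polynomial length, since it binds at most $m$ variables.

### 5.2 Algorithm `List`

Order mappings lexicographically by their encodings. The procedure $\mathtt{List}(u)$ prints the value of node $u$, possibly with repetitions. It reads an argument $w$ only through the following loop, which we call a *scan*.

> **Scan of $w$.** Start with a cursor $c$ below all mappings, and repeat:
>
> 1. Run $\mathtt{List}(w)$ to completion. Intercept its output, retaining only the least mapping greater than $c$.
> 2. If there is none, stop. Otherwise move $c$ to that mapping and execute the loop body on it.

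> **$\mathtt{List}(u)$.**
>
> - *Constant or BGP.* For a constant, print its answer, if any. For a BGP, try each assignment of terms of $G$ to its variables and print those that match.
> - *Operator.* Execute its row of Table 1, with each range over $A_1$ or $A_2$ performed by a scan. A universal condition keeps one Boolean flag. A union prints its two parts in turn.
> - *Component $C$.* Scan the supply. For each outer binding $\eta$ in it, build the sets $D[v]$ and try the assignments $\nu\in\prod_v D[v]$ one at a time. If $\eta\sim\nu$ and $\mathrm{SS}_C(\eta\uplus\nu)$, put $\rho=(\eta\uplus\nu)\vert_{Y_C}$ and print $\eta\uplus\rho$, provided $\eta\sim\rho$.

**Lemma 1.** *Under Assumption 1, $\mathtt{List}(u)$ halts, and the set of mappings it prints is the value of $u$.*

*Proof.* By (2), we may assume the claim for the arguments of $u$. A scan then visits each element of its argument's finite value exactly once, in increasing order. The first two cases of $\mathtt{List}$ therefore execute the definition of the value. The third executes (1) with (3) substituted for $\mathrm{Ans}_C(\eta)$. ∎

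This substitution is the only place where the choice among the three semantics enters the upper bounds.

## 6 Computational Complexity

**Theorem 1** (Thapa and Staab). *Consider the component-wise value, with any supply rule, under Assumption 1 and the cost model of Section 5.1. The membership problem is in PTIME in data complexity and PSPACE-complete in combined complexity for each of the following classes:*

1. *acyclic patterns;*
2. *stratified patterns;*
3. *non-stratified patterns under well-founded semantics.*

The three lemmas below share the hypotheses of the theorem.

### 6.1 Data Complexity

**Lemma 2.** *For fixed $P$, $\mathtt{List}$ runs in time polynomial in $n$.*

*Proof.* Let $t_h$ be the maximum running time at nodes whose argument chains have at most $h$ nodes. A BGP tries at most $(3n)^m$ assignments, so $t_1$ is polynomial.

A run of at most $t_h$ steps prints at most $t_h$ mappings. A scan of such an argument therefore makes at most $t_h+1$ runs. Scans in one call nest at most two deep, and a component tries at most $B^m$ candidates per outer binding. Thus

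$$t_{h+1}\le (t_h+1)^3\,q(n)$$

for a polynomial $q$ that depends on $P$ but not on the data. By (2), this recurrence is applied a constant number of times. ∎

### 6.2 Combined Complexity

Let $G_2=\{(0,p,0),(1,p,1)\}$, where $0,1,p$ are distinct IRIs. For a tuple $\bar x$ of variables, let $\mathrm{Bits}(\bar x)$ be the BGP $\{(x,p,x):x\in\bar x\}$. Its value on $G_2$ is the set of all Boolean assignments to $\bar x$.

**Lemma 3.** *Membership is PSPACE-hard for each of the three classes.*

*Proof.* Deciding the truth of a prenex quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer 1973). By adding dummy variables and writing $\forall$ as $\neg\exists\neg$, we may take the formula to be

$$\exists x_1\neg\,\exists x_2\neg\cdots\exists x_k\neg\,\varphi ,$$

with $\varphi$ built from variables using $\wedge$ and $\neg$. Read $\varphi$ as a filter by replacing each $x_i$ with $(x_i=1)$. Define

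$$Q_k=\mathtt{Filter}_\varphi(\mathrm{Bits}(x_1,\dots,x_k)),$$

$$Q_{i-1}=\mathtt{Proj}_{\{x_1,\dots,x_{i-1}\}}\big(\mathrm{Bits}(x_1,\dots,x_i)\ \mathtt{Minus}\ Q_i\big)\qquad(1\le i\le k).$$

The mappings on both sides of `Minus` have the same nonempty domain and only RDF values. So `Minus` acts as complementation, and `Proj` acts as $\exists x_i$. Hence the empty mapping lies in $[\![Q_0]\!]_{G_2}$ exactly when the formula is true. The pattern $Q_0$ is constructed in polynomial time. It has no generators, so it is acyclic and stratified.

For the third class, take fresh variables $w,y,z$ and a fresh IRI $r$. Let $g_1$ have inputs $w,z$ and output $y$, and let $g_2$ have input $y$ and output $z$. Put

$$N=\big(\{(w,r,w)\}\ \mathtt{Join}\ (g_1\ \mathtt{Join}\ g_2)\big)\ \mathtt{Minus}\ \{(y,r,z)\}.$$

The cycle $g_1\to g_2\to g_1$ contains a negative edge, so $Q_0\ \mathtt{Union}\ N$ is non-stratified. Since $(w,r,w)$ has no match, the value of $N$ is empty, and the union has the value of $Q_0$. Moreover, $w$ is never bound. The component thus receives no outer binding, and Assumption 1 holds vacuously. ∎

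**Lemma 4.** *With $P$ part of the input, $\mathtt{List}$ uses working space polynomial in $n$.*

*Proof.* A scan finishes each run of $\mathtt{List}(w)$ before it executes its loop body. The calls active at any moment therefore form a single chain of arguments, and by (2) there are at most $m(m+1)$ of them.

Each call stores its node, a flag, and the cursor and running minimum of at most two open scans. A leaf also stores one trial assignment and, for a component, the at most $Bm$ values in the sets $D[v]$. These data, and the scratch space for one operation on them, are bounded by a polynomial in $n$ that does not depend on $P$. ∎

### 6.3 Proof of Theorem 1

Run $\mathtt{List}$ at the root of $P$, compare each printed mapping with $\mu$, and accept if one is equal. This is correct by Lemma 1. It takes polynomial time for fixed $P$ by Lemma 2, and polynomial space in general by Lemma 4. Lemma 3 gives the matching lower bound for each class. ∎

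## 7 Conclusions and Future Work

Under bounded generation and exactness, every node of a component-wise evaluation is a loop of depth at most two over its arguments. Advancing these loops by recomputation proves both upper bounds of Thapa and Staab together. A scan of the root also lists all answers, in order and without duplicates, within the same bounds.

Exactness remains a hypothesis here, as it is in TS. It would be useful to find syntactic conditions that guarantee it, and conditions under which the component-wise value equals the fixpoint of Appendix A.

## Appendix A: Feedback Through the Whole Pattern

This appendix explains the scope of Theorem 1 and is not used in its proof.

In their Section 4, TS define $\Phi_P(S)$ by evaluating $P$ once, with the same supply $S$ for every generator. Their complexity proof identifies the resulting fixpoint semantics with the value composed from the contributions (1). Exactness of the individual components does not ensure this identification. A generator passes its outer binding through to its output, so it can carry a recursion that the dependency graph does not record. The standard lower-bound technique for Datalog (see Dantsin et al. 2001) then applies.

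**Proposition 1.** *Membership in the least fixpoint of $\Phi_P$ is EXPTIME-hard in combined complexity. This holds even on the graph $G_2$, for dependency graphs without edges, and for a model with a single constant answer.*

*Proof.* EXPTIME equals alternating polynomial space (Chandra, Kozen, and Stockmeyer 1981). Fix a polynomial-space alternating machine for an EXPTIME-complete language, in which every non-halting configuration has two successors.

Given an input, encode configurations by bit strings of polynomial length. The usual cell-by-cell encoding produces two Boolean formulas in polynomial time:

- $\varphi(\bar x)$ says that $\bar x$ is an accepting halting configuration.
- $\psi(\bar x,\bar u,\bar v)$ says that either $\bar x$ is existential and $\bar u=\bar v$ is one of its successors, or $\bar x$ is universal and $\bar u,\bar v$ are its two successors.

The machine accepts exactly when its initial configuration lies in the least fixpoint of

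$$S\mapsto\{\bar a:\varphi(\bar a)\}\cup\{\bar a:\psi(\bar a,\bar b,\bar c)\text{ for some }\bar b,\bar c\in S\}.\tag{4}$$

Let $g$ be a generator with inputs $\bar x$ and a fresh output $y$, whose model always returns the single term $t$. Put

$$\mathrm{Copy}(\bar u)=\mathtt{Proj}_{\bar u}\big(\mathtt{Filter}_{\bar u=\bar x}(g\ \mathtt{Join}\ \mathrm{Bits}(\bar x,\bar u))\big).$$

If the supply $S$ is a set of Boolean assignments to $\bar x$, the value of $\mathrm{Copy}(\bar u)$ is $S$ with $\bar x$ renamed to $\bar u$. Now let

$$P=\mathtt{Filter}_\varphi(\mathrm{Bits}(\bar x))\ \ \mathtt{Union}\ \ \mathtt{Proj}_{\bar x}\Big(\mathtt{Filter}_\psi\big(\mathrm{Bits}(\bar x)\ \mathtt{Join}\ \mathrm{Copy}(\bar u)\ \mathtt{Join}\ \mathrm{Copy}(\bar v)\big)\Big).$$

The operator $\Phi_P$ is monotone, and on such sets $S$ it equals (4). The two iterations from $\varnothing$ therefore coincide. Since $y$ is not an input of any generator, the dependency graph has no edges. ∎

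In this construction each component is a single generator whose only answer is $y\mapsto t$, so the candidate set $D[y]=\{t\}$ is exact. Unless PSPACE = EXPTIME, bounded generation and exactness of the components alone therefore cannot give a polynomial-space bound for whole-pattern feedback. If agreement of the two values is included in the exactness hypothesis, Theorem 1 and its proof apply to the fixpoint value unchanged.
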